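\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\title{Coupling-independent stability in the antithetic integral control of linear positive systems -- a counterexample and short proofs of two corrected statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antithetic integral controller has two tuning parameters, a gain and a coupling parameter. The main theorem of Briat \cite{Briat} asserts that, for a stable linear positive system with nonzero DC-gain, every gain below the stability limit of the standard integral controller gives a locally stable closed loop, whatever the coupling parameter. We show that this theorem cannot be proved at full strength, because it is false for a system of order two. We then give short, self-contained proofs of two corrected statements. The first keeps the original conclusion and adds the assumption that the transfer function has no zeros in the open left half-plane. The second keeps the original assumptions and replaces the gain limit by the exact one for local exponential stability. For a system with matrices $(A,B,C)$, this exact limit is at least $\pi/(2CA^{-2}B)$, and the constant $\pi/2$ is optimal.
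\end{abstract}

\section{Introduction}

Integral feedback is the usual way of making an output track a constant reference, but a standard integrator takes both signs and cannot be stored in a single concentration. The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK} stores it in the difference of two species that annihilate each other. The annihilation rate introduces a coupling parameter $\eta$, which has to be tuned along with the gain $k$. When $\eta$ is very large, the linearized closed loop reduces to that of a standard integral controller, and Olsman et al.\ \cite{Olsman} obtained explicit stability conditions in this strong binding regime. For arbitrary parameters, it has recently been shown that solutions are bounded for stable linear positive systems \cite{Wafi}, and that the equilibrium is globally asymptotically stable for those of order one \cite{Jongeneel}.

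The main theorem of \cite{Briat} (Theorem~13 there; we refer to the arXiv version throughout) asserts that strong binding is the worst case. If $\bar k_\infty$ is the supremum of the stabilizing gains of the standard integral controller, then every $k\in(0,\bar k_\infty)$ is said to give local stability for all $\eta>0$. The argument uses two eigenvalue perturbation lemmas, for small and for large $\eta$, and then computes the asymptote of a root locus. It does not prevent a bounded branch of the locus from entering the right half-plane and coming back.

Our aim was a simpler proof of that theorem. No proof of the full statement exists, since such an excursion already occurs for the transfer function $(s+2)/(s+1)^2$ (Theorem~\ref{th:counter}). Either the assumptions or the gain limit must therefore change, and we treat both options. Theorem~\ref{th:nozeros} proves the original conclusion when the transfer function has no zeros in the open left half-plane, as is the case for a reaction chain actuated at one end and measured at the other. Theorem~\ref{th:exact} gives the exact gain limit under the original assumptions. Neither proof needs eigenvalue expansions, root locus asymptotes or any result of \cite{Briat}. We know of no earlier counterexample or correction.

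The tools are classical. The linearization is the one in \cite{Briat}. The proof of Theorem~\ref{th:nozeros} uses the convex direction argument of robust stability theory, due to Hollot and Yang \cite{Hollot} and Rantzer \cite{Rantzer}; see also the Vertex Lemma in \cite{BCK}. We reprove what is needed, and our contribution there is the choice of the segment of polynomials. Theorem~\ref{th:exact} is a stability crossing argument in the manner of Neimark's $D$-decomposition, a method which \cite{Briat} applies to the standard integral controller. The constant $\pi/2$ is known for the standard integral controller as the optimal mean-delay condition for scalar equations with distributed delay; see Krisztin \cite{Krisztin} and Bernard and Crauste \cite{Bernard}.\\

\noindent\textbf{Outline.} Section~\ref{sec:setting} sets up the closed loop and states the claim of \cite{Briat}. Section~\ref{sec:counter} disproves it. The corrected statements are proved and illustrated in Section~\ref{sec:main}, and Section~\ref{sec:discussion} contains some closing comments.

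\section{Antithetic integral control of linear positive systems}\label{sec:setting}

Section~\ref{subsec:pos} collects the consequences of positivity that we need. Section~\ref{subsec:loop} reduces local stability to the stability of one polynomial.

\subsection{Linear positive systems}\label{subsec:pos}

The system to be controlled is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^n$ and scalar $u$ and $y$. A matrix or a polynomial is called Hurwitz if all its eigenvalues or roots have negative real part. The hypotheses of \cite[Theorem~13]{Briat} are as follows.

\begin{assumption}\label{hyp}
The matrix $A$ is Hurwitz and has nonnegative off-diagonal entries, $B$ and $C$ have nonnegative entries, and $g:=-CA^{-1}B\neq0$.
\end{assumption}

Let $H(s):=C(sI-A)^{-1}B$. Under Assumption~\ref{hyp}, the impulse response $Ce^{At}B$ is nonnegative and has integral $g$. Hence $g>0$, and $w(t):=Ce^{At}B/g$ is a probability density on $[0,\infty)$ with mean $\tau:=CA^{-2}B/g$. Write
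\begin{equation}\label{eq:h}
h(s):=\frac{H(s)}{g}=\int_0^\infty e^{-st}w(t)\,dt=\frac{N(s)}{D(s)},
\end{equation}
where $N$ and $D$ are coprime real polynomials and $D$ is monic. Then $D$ divides $\det(sI-A)$, $\deg N<\deg D$ and $N(0)=D(0)>0$. For $\Re s\ge0$ we have $|e^{-st}|\le1$ and $|1-e^{-st}|\le t|s|$, so that
\begin{equation}\label{eq:bounds}
|h(s)|\le1\quad\text{and}\quad|1-h(s)|\le\tau|s|\qquad(\Re s\ge0).
\end{equation}

\subsection{The closed-loop system and the original claim}\label{subsec:loop}

With reference $\mu>0$, gain $k>0$ and coupling parameter $\eta>0$, the controller of \cite{Briat} is
\begin{equation}\label{eq:aic}
\dot z_1=\mu-k\eta z_1z_2,\qquad \dot z_2=y-k\eta z_1z_2,\qquad u=kz_1.
\end{equation}
At an equilibrium $y=\mu$. Therefore \eqref{eq:plant}, \eqref{eq:aic} has exactly one equilibrium, namely
\[
x^*=-\frac{\mu}{g}A^{-1}B,\qquad z_1^*=\frac{\mu}{gk},\qquad z_2^*=\frac g\eta.
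\]
The closed-loop matrix and the gain limit of the standard integral controller are
\[
\mathcal M(\kappa):=\begin{bmatrix}A&\kappa B\\-C&0\end{bmatrix},\qquad
\bar k_\infty:=\sup\{\kappa\ge0:\ \mathcal M(\kappa)\text{ is Hurwitz}\},
\]
where $\bar k_\infty=\infty$ is allowed.

\begin{claim}[{\cite[Theorem~13]{Briat}}]\label{claim}
Under Assumption~\ref{hyp}, the equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is locally asymptotically stable whenever $0<k<\bar k_\infty$ and $\eta,\mu>0$.
\end{claim}

The stability of the linearization depends on $k,\eta,\mu$ only through
\[
a:=gk\qquad\text{and}\qquad b:=\mu\eta/g,
\]
as the next result shows.

\begin{proposition}\label{prop:char}
Under Assumption~\ref{hyp}, the Jacobian $J$ at the equilibrium and the matrix $\mathcal M(\kappa)$ have characteristic polynomials $Ep_{a,b}$ and $Eq_{g\kappa}$, respectively, where $E(s):=\det(sI-A)/D(s)$ is Hurwitz and
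\begin{equation}\label{eq:pq}
p_{a,b}(s):=s(s+a+b)D(s)+abN(s),\qquad q_c(s):=sD(s)+cN(s).
\end{equation}
\end{proposition}
\begin{proof}
Since $k\eta z_2^*=a$ and $k\eta z_1^*=b$, we have
\[
J=\begin{bmatrix}A&kB&0\\0&-a&-b\\C&-a&-b\end{bmatrix}.
\]
Taking the Schur complement of $sI-A$ gives
\[
\frac{\det(sI-J)}{\det(sI-A)}=\det\begin{bmatrix}s+a&b\\a-ah(s)&s+b\end{bmatrix}=s(s+a+b)+ab\,h(s).
\]
In the same way, $\det(sI-\mathcal M(\kappa))=\det(sI-A)\,(s+g\kappa h(s))$.
\end{proof}

The equilibrium is thus locally exponentially stable if and only if $p_{a,b}$ is Hurwitz, and it is unstable if $p_{a,b}$ has a root with positive real part. We shall also use the following consequence of the continuity of roots, which we call the \emph{continuity principle}. Consider monic polynomials of a fixed degree that depend continuously on a parameter in an interval. If none has a root on the imaginary axis and one is Hurwitz, then all are Hurwitz.

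\section{A counterexample}\label{sec:counter}

The counterexample is a gene expression network with unit rates, in which the output is the sum of the mRNA and protein concentrations.

\begin{theorem}\label{th:counter}
The system \eqref{eq:plant} with
\[
A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}
\]
satisfies Assumption~\ref{hyp}, and $\mathcal M(\kappa)$ is Hurwitz for every $\kappa>0$. For $k=25$, $\eta=100$ and $\mu=1$, the equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is unstable. Hence Claim~\ref{claim} is false.
\end{theorem}
\begin{proof}
Here $H(s)=(s+2)/(s+1)^2$ and $g=2$, and Assumption~\ref{hyp} holds by inspection. The characteristic polynomial of $\mathcal M(\kappa)$ is
\[
s^3+2s^2+(1+\kappa)s+2\kappa.
\]
It is Hurwitz for every $\kappa>0$ because $2(1+\kappa)>2\kappa$. So $\bar k_\infty=\infty$.

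The stated parameters give $a=b=50$, and
\[
\det(sI-J)=s(s+100)(s+1)^2+1250(s+2)=s^4+102s^3+201s^2+1350s+2500.
\]
Since $102\cdot201-1350=19152$ and $19152\cdot1350-102^2\cdot2500=-154800$, the first column of the Routh array is
\[
1,\qquad102,\qquad\frac{19152}{102},\qquad-\frac{154800}{19152},\qquad2500.
\]
It changes sign twice, so $J$ has two eigenvalues with positive real part.
\end{proof}

The unstable equilibrium $(1/2,1/2,1/50,1/50)$ lies inside the positive orthant, so restricting to nonnegative initial conditions does not help. The example also shows where the root locus argument fails. For $k=25$ and arbitrary $b>0$, the quartic has positive coefficients and its third Hurwitz determinant is
\[
2b^3-446b^2+9002b+260100.
\]
The loop is therefore stable for small and for large $b$, in agreement with the perturbation lemmas of \cite{Briat}, although it is unstable at $b=50$.

\begin{remark}
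Replace $C$ by $\begin{bmatrix}1&1+\varepsilon\end{bmatrix}$ with $|\varepsilon|$ small. The instability persists by continuity, and $\mathcal M(\kappa)$, $\kappa>0$, is Hurwitz if and only if $\varepsilon\kappa<2$. For $\varepsilon>0$, the claim thus fails with the finite value $\bar k_\infty=2/\varepsilon$. For $\varepsilon<0$, the formula
\[
\Re H(j\omega)=\frac{2+\varepsilon-\varepsilon\omega^2}{(1+\omega^2)^2}
\]
shows that $H$ is strictly positive real. So this property does not ensure stability for all $k,\eta,\mu>0$, contrary to \cite[Theorem~16]{Briat}. The case $\varepsilon=0$ also contradicts the dual statement \cite[Theorem~14]{Briat}, whose bound on $\eta$ is infinite here.
\end{remark}

\section{Corrected stability results}\label{sec:main}

We recover the conclusion of Claim~\ref{claim} under an assumption on the zeros in Section~\ref{subsec:nozeros}. The exact gain limit without that assumption is computed in Section~\ref{subsec:exact}, and examples follow in Section~\ref{subsec:ex}.

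\subsection{Systems without zeros in the open left half-plane}\label{subsec:nozeros}

Let $f$ be a real rational function, and let $\omega>0$ be such that $j\omega$ is not a pole. Write $f(j\omega)=X(\omega)+j\omega Y(\omega)$ with $X$ and $Y$ real, and define
\[
W[f]:=XY'-X'Y,
\]
where primes denote derivatives in $\omega$. Note that $W[f](\omega)=0$ whenever $f(j\omega)=0$. The next lemma is the classical phase growth inequality \cite{Rantzer,BCK}.

\begin{lemma}\label{lem:phase}
Let $P$ be a real polynomial with no root in the open right half-plane, and let $\omega>0$. Then $W[P](\omega)\ge0$. The inequality is strict if $P(j\omega)\ne0$ and $P$ has at least two roots, counted with multiplicity, in the open left half-plane.
\end{lemma}
\begin{proof}
We may assume that $P(j\omega)\neq0$. Locally write $P(j\omega)=\rho e^{j\phi}$, so that $X=\rho\cos\phi$ and $Y=\rho\sin\phi/\omega$. Then
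\[
\omega^2W[P]=\rho^2\left(\omega\phi'-\tfrac12\sin2\phi\right).
\]
Up to a real constant, $P$ is a product of factors $s+\alpha$ and $s^2+\alpha s+\beta$ with $\alpha,\beta\ge0$. Let $\rho_i$ and $\phi_i$ be their moduli and arguments at $j\omega$. A linear factor satisfies $\omega\phi_i'=\alpha\omega/\rho_i^2=\frac12|\sin2\phi_i|$. A quadratic factor satisfies
\[
\omega\phi_i'=\frac{\alpha\omega(\beta+\omega^2)}{\rho_i^2}\ \ge\ \frac{\alpha\omega|\beta-\omega^2|}{\rho_i^2}=\tfrac12|\sin2\phi_i|,
\]
with strict inequality if $\alpha,\beta>0$. Summing and using $|\sin\sum_i2\phi_i|\le\sum_i|\sin2\phi_i|$ gives $W[P]\ge0$. If $P$ has two roots in the open left half-plane, the factorization can be chosen to contain a quadratic with $\alpha,\beta>0$, and then $W[P]>0$.
\end{proof}

The idea is now to place $p_{a,b}$ on a segment of polynomials. One end is stable because the standard integral controller is, and the other has no unstable root because the system is positive.

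\begin{theorem}\label{th:nozeros}
Let Assumption~\ref{hyp} hold, and suppose that $H$ has no zero in the open left half-plane. Then the equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is locally exponentially stable whenever $0<k<\bar k_\infty$ and $\eta,\mu>0$.
\end{theorem}
\begin{proof}
By the definition of $\bar k_\infty$, there is $c>a$ such that $q_c$ is Hurwitz. Put $\sigma:=a+b$ and $\gamma:=abc/(c\sigma-ab)$. Since $c\sigma-ab>ca$, we have $0<\gamma<b$. Define
\[
F_0:=s\big[(s+\sigma)D-\gamma N\big],\qquad F_1:=(s+\sigma)q_c.
\]
The polynomial $F_1$ is Hurwitz, of degree at least three. The polynomial $F_0$ has no root with $\Re s>0$, because there $|s+\sigma|>\gamma\ge\gamma|h(s)|$ by \eqref{eq:bounds}. The polynomials
\begin{equation}\label{eq:segment}
F_\lambda:=(1-\lambda)F_0+\lambda F_1=s(s+\sigma)D+\big[(\lambda c-(1-\lambda)\gamma)s+\lambda c\sigma\big]N
\end{equation}
are monic of the same degree, and $F_\lambda=p_{a,b}$ for $\lambda=ab/(c\sigma)\in(0,1)$. By the continuity principle, it suffices to show that $F_\lambda(j\omega)\ne0$ for $0<\lambda\le1$ and $\omega\ge0$.

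If $\omega=0$ or $N(j\omega)=0$, exactly one of the two terms on the right of \eqref{eq:segment} vanishes at $j\omega$, and we are done. Otherwise, write $(F_\lambda/N)(j\omega)=X_\lambda+j\omega Y_\lambda$. By \eqref{eq:segment},
\[
X_\lambda=X_0+\lambda c\sigma,\qquad Y_\lambda=Y_0+\lambda(c+\gamma).
\]
So $X_\lambda'$ and $Y_\lambda'$ do not depend on $\lambda$, and $W[F_\lambda/N](\omega)$ is affine in $\lambda$. Multiplying $X$ and $Y$ by a common real function multiplies $W$ by its square, whence
\[
|N(j\omega)|^4\,W[F_\lambda/N](\omega)=W[F_\lambda(s)N(-s)](\omega).
\]
By hypothesis, $N(-s)$ has no root in the open right half-plane. Lemma~\ref{lem:phase} then shows that the right-hand side is nonnegative for $\lambda=0$ and positive for $\lambda=1$. Hence $W[F_\lambda/N](\omega)>0$ for $0<\lambda\le1$, and so $F_\lambda(j\omega)\ne0$.
\end{proof}

The system of Theorem~\ref{th:counter} has a single zero, at $-2$. Allowing even one zero in the open left half-plane therefore makes the statement false.

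\subsection{Computing the exact gain limit}\label{subsec:exact}

We now make no assumption on the zeros. Write $h(j\omega)=R(\omega)-jS(\omega)$ with $R$ and $S$ real, and define
\[
\Omega:=\Big\{\omega>0:\ R(\omega)>0,\ S(\omega)\ge2\sqrt{R(\omega)}\Big\},
\]
\begin{equation}\label{eq:kstar}
k^\star:=\frac1g\,\inf_{\omega\in\Omega}\frac{2\omega}{S(\omega)+\sqrt{S(\omega)^2-4R(\omega)}},
\end{equation}
with $k^\star=\infty$ if $\Omega$ is empty.

\begin{theorem}\label{th:exact}
Under Assumption~\ref{hyp}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The equilibrium of \eqref{eq:plant}, \eqref{eq:aic} is locally exponentially stable whenever $0<k<k^\star$ and $\eta,\mu>0$. No number larger than $k^\star$ has this property.
\item We have $\dfrac{\pi}{2CA^{-2}B}\le k^\star\le\bar k_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Statement (a).} We have $p_{a,b}(0)=abN(0)\ne0$. For $\omega>0$, the equation $p_{a,b}(j\omega)=0$ is equivalent to
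\[
R(\omega)=\frac\omega a\cdot\frac\omega b\qquad\text{and}\qquad S(\omega)=\frac\omega a+\frac\omega b.
\]
It says that $\omega/a$ and $\omega/b$ are the two roots of $r^2-S(\omega)r+R(\omega)$. These roots are real and positive exactly when $\omega\in\Omega$, and the larger one is $(S+\sqrt{S^2-4R})/2$. Hence $gk^\star$ is the infimum of those $a>0$ for which $p_{a,b}$ has a root on the imaginary axis for some $b>0$. In particular, $k^\star$ cannot be increased.

Fix $b>0$. By the continuity principle, applied for $a\in(0,gk^\star)$, it remains to show that $p_{a,b}$ is Hurwitz for small $a$. If $a\tau\le1$ and $\Re s\ge0$, then \eqref{eq:bounds} gives
\[
|(s+a)(s+b)|>b|s|\ge ab\,|1-h(s)|.
\]
So $p_{a,b}/D=(s+a)(s+b)-ab(1-h)$ does not vanish for $\Re s\ge0$, as required.

\medskip\noindent\textbf{Statement (b).} The function $\psi(v):=v+\cos v-\frac\pi2\sin v$ is nonnegative for $v\ge0$. Indeed, $\psi(\pi/2)=0$, the derivative $1-\sin v-\frac\pi2\cos v$ is nonpositive on $[0,\pi/2]$ and nonnegative on $[\pi/2,\pi]$, and $\psi(v)\ge\pi/2-1$ for $v\ge\pi$. Let $\omega\in\Omega$, and let $r_1\ge r_2>0$ be the two roots above. Then $r_1<S(\omega)\le1$. Integrating $\psi(\omega t)\ge0$ against $w(t)$ gives
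\[
\omega\tau\ \ge\ \frac\pi2S(\omega)-R(\omega)=\frac\pi2r_1+r_2\Big(\frac\pi2-r_1\Big)\ >\ \frac\pi2r_1.
\]
Thus $\omega/r_1>\pi/(2\tau)$, and the lower bound follows from $g\tau=CA^{-2}B$.

For the upper bound, let $0<a<gk^\star$. As $b\to\infty$, the Hurwitz polynomials $p_{a,b}/b$ converge locally uniformly to $q_a$. By Rouch\'e's theorem, $q_a$ has no root in the open right half-plane. A root $j\omega$ of $q_a$ requires $R(\omega)=0$ and $aS(\omega)=\omega$. Since $R$ is rational and $R(0)=1$, this happens for only finitely many $a$. So $\mathcal M(k)$ is Hurwitz for all but finitely many $k\in(0,k^\star)$, and $k^\star\le\bar k_\infty$.
\end{proof}

\begin{remark}
Since $p_{a,b}=p_{b,a}$, the corrected dual statement needs no further proof. Under Assumption~\ref{hyp}, the equilibrium is locally exponentially stable for every $k>0$ as soon as $0<\mu\eta<g^2k^\star$.
\end{remark}

\subsection{Examples}\label{subsec:ex}

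\noindent\textbf{First-order systems.} If $n=1$, then $h(s)=1/(1+\tau s)$ and $S^2=R(1-R)<4R$. So $\Omega$ is empty and $k^\star=\infty$, which is the known local stability recalled in \cite{Jongeneel}. The counterexample therefore has the smallest possible order.\\

\noindent\textbf{Reaction chains and gene expression.} In addition to Assumption~\ref{hyp}, suppose that the input acts only on $x_1$, that $y=x_n$, and that $A_{i\ell}=0$ for $i>\ell+1$. Backward reactions are allowed. The minor of $sI-A$ obtained by deleting the first row and the last column is triangular with constant diagonal, so $H$ has no zeros. Theorems~\ref{th:nozeros} and~\ref{th:exact} give $k^\star=\bar k_\infty$. For the gene expression model
\[
\dot x_1=-\gamma_1x_1+u,\qquad\dot x_2=k_2x_1-\gamma_2x_2,\qquad y=x_2,
\]
with positive rates, this confirms the gain limit $\gamma_1\gamma_2(\gamma_1+\gamma_2)/k_2$ reported in \cite{Briat}.\\

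\noindent\textbf{Optimality of the constant $\pi/2$.} The chain of $n\ge2$ species with unit rates has $H(s)=(s+1)^{-n}$, $g=1$ and $CA^{-2}B=n$. Let $\theta_n:=\pi/(2n)$. As $\omega$ increases to $\tan\theta_n$, $R(\omega)$ tends to $0$ through positive values and $S(\omega)$ tends to $\cos^n\theta_n$. These frequencies eventually lie in $\Omega$, so \eqref{eq:kstar} gives
\[
k^\star\,CA^{-2}B\le\frac{n\tan\theta_n}{\cos^n\theta_n}\longrightarrow\frac\pi2\qquad(n\to\infty).
\]
Hence no larger constant is valid in Theorem~\ref{th:exact}(b) for all systems satisfying Assumption~\ref{hyp}.

\section{Discussion}\label{sec:discussion}

Strong binding is not always the worst case for antithetic integral control, and the crossing conditions explain why. The standard integral loop can lose stability only at a frequency where $R=0$. The antithetic loop has an imaginary eigenvalue, for suitable parameters, at every frequency where $S>0$ and $0<R\le S^2/4$. The Nyquist curve of a positive system can enter this parabolic region without meeting the imaginary axis, and this is what happens in Theorem~\ref{th:counter}.

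For a stable positive system with nonzero DC-gain, a design made in the strong binding limit remains valid at finite coupling if there is no zero in the open left half-plane. Otherwise the gain should be compared with $k^\star$, or with the explicit bound $\pi/(2CA^{-2}B)$. Our assumption on the zeros is only a sufficient condition for $k^\star=\bar k_\infty$, and we have not characterized the network structures for which this equality holds. All the results here are local and do not address global stability.

\end{document}
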